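# An equal-area junction law for singular state subarcs of order two

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control problems whose right-hand side jumps across the zero set of a switching function of order two. We give an explicit test which decides, apart from a case of equality, whether crossings of this surface accumulate at a point where an optimal trajectory reaches or leaves it tangentially. The test compares areas under the graphs of two convex functions of one variable, obtained from the Hamiltonians on the two sides. We also derive a necessary condition of Kelley type and, when it is strict, the asymptotic chattering ratio. No switching structure is assumed. The results hold for normal strong local minimizers, provided that the control can accelerate the switching function in both directions and that the two convex functions are finite and have isolated zeros. In addition, either the switching function must obey a closed second-order equation, or a constraint qualification must hold for an unsaturated control component. As an example, the time-optimal trajectories of $y''=u-\gamma\operatorname{sgn}y$, $|u|\le1$, to the origin cross $y=0$ finitely often for $0\le\gamma<1/2$ and infinitely often for $1/2<\gamma<1$.

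**Keywords:** nonsmooth optimal control problems, singular state subarcs, junction conditions, chattering, second-order sliding.

## 1. Introduction

This paper deals with optimal control problems (OCPs) governed by three smooth vector fields $f_1,f_s,f_2$, which act where a switching function $S$ is negative, zero and positive, respectively. Oberle and Rosendahl (2006, 2008) derive necessary conditions for such problems in the form of a multipoint boundary value problem. They assume that the solution consists of finitely many subarcs, on each of which $S$ has a fixed sign or vanishes identically. Subarcs of the last kind are called *singular state subarcs*. Their theory covers these subarcs for switching functions of order zero and one. It does not cover them for order two, which is the order of a force-controlled mechanical system with a position-dependent discontinuity.

A finite switching structure is also assumed in the hybrid maximum principles of Dmitruk and Kaganovich (2008) and Haberkorn and Trélat (2011). Barles, Briani and Trélat (2018) make the same assumption for regional problems and remark that they know of no sufficient condition for it.

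For smooth problems, finiteness is the subject of junction theory. See McDanell and Powers (1971) for singular controls, Fuller (1963), Kupka (1990) and Zelikin and Borisov (1994) for chattering, and Robbins (1980) for state constraints of order three. For discontinuous systems, accumulating crossings are familiar from second-order sliding mode control, see Levant (1993), where they are produced by a prescribed feedback. Clark and Oprea (2022) give numerical evidence that accumulating impacts can be optimal for an inelastic bouncing ball, whose uncontrolled motion already has this property.

Here we develop a junction theory for switching functions of order two. At a time where $S=S'=0$, the two minimized Hamiltonians define convex functions $h_1,h_2$ of one real variable. Under the conditions (O), (N) and (H) of Section 2, which express two-sided control with a constraint qualification, normality, and finiteness of the $h_k$ with isolated zeros, we prove the following.

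* The sets $\{h_k\le0\}$ are nonempty intervals $[\alpha_k,\beta_k]$, and $\alpha_2\le\beta_1$. There is a largest interval $[m,M]$ on which suitable truncations of $h_1$ and $h_2$ both have nonpositive mean value.
* A tangential junction with a subarc in $S>0$ requires $M\ge\beta_2$. A tangential junction with a subarc in $S<0$ requires $m\le\alpha_1$.
* If one of these two inequalities holds strictly, crossings do not accumulate. If both fail, the junction chatters.
* In the latter case, if $\alpha_2<\beta_1$, then $\int_m^Mh_1=\int_m^Mh_2=0$, and the crossing times converge geometrically, with ratio $h_1(m)h_2(M)/(h_1(M)h_2(m))$ per cycle.

To our knowledge these conditions are new. They do not follow from optimality within a fixed switching structure, as Section 6 shows. The chattering they detect occurs even for Hamiltonians that are strictly convex in the control. We do not decide the borderline case $\max\{M-\beta_2,\alpha_1-m\}=0$.

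Section 2 states the problem and proves a comparison inequality, on which all later arguments rest. Section 3 constructs the interval $[m,M]$. Sections 4 and 5 treat the finite case and the chattering case. Sections 6 and 7 contain two examples.

## 2. Nonsmooth optimal control problems of order two

We consider switching functions whose first time derivative is independent of the control and is the same for all three vector fields. We take $y=S$ and $v=S'$ as coordinates and write $x=(y,v,z)\in\mathbb R\times\mathbb R\times\mathbb R^n$.

**Problem (P)** Find a final time $T>0$ and a bounded measurable control which minimize $g(z(0),z(T))$ subject to
$$
y'=v,\qquad v'=a_k(x,u),\qquad z'=b_k(x,u),\qquad u\in\mathcal U_k\quad\text{a.e.},\tag{1a}
$$
$$
(y,v)(0)\ \text{and}\ (y,v)(T)\ \text{given},\qquad r(z(0),z(T))=0.\tag{1b}
$$
Here $k=1,s,2$ for $y<0$, $y=0$, $y>0$, respectively.

The sets $\mathcal U_k$ are closed, all functions are of class $C^2$, and $f_k:=(v,a_k,b_k)$. Fixed final times, integral costs and explicit time dependence can be included by enlarging $z$.

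Throughout, $(x^0,u^0)$ is a strong local minimizer on $[0,T]$. This means that it is optimal among admissible trajectories with nearby final time which are uniformly close to $x^0$ after a linear rescaling of time. Its *contact set* is
$$
Z:=\{t:\ y^0(t)=v^0(t)=0\}.
$$
Singular state subarcs lie in $Z$, and $a_s(x^0,u^0)=0$ a.e. on $Z$. A *junction point* is a point of $Z$ in the closure of $[0,T]\setminus Z$. A *crossing* is a time with $y^0=0$ and $v^0\ne0$. Crossings can accumulate only at junction points.

**Order Condition (O)** For $t\in Z$ and $k=1,2$, the function $a_k(x^0(t),\cdot)$ takes both signs on $\mathcal U_k$. Moreover, one of the following holds.

* **(O1)** The functions $a_1,a_s,a_2$ do not depend on $z$.
* **(O2)** Each $\mathcal U_k$ is a product $\Lambda_k\times\mathcal U_k'$, where the interval $\Lambda_k$ is the range of the first component $u_1$. We have $\partial_{u_1}a_k\neq0$ for $k=1,2$. Along the whole solution, $|\partial_{u_1}a_k|$ and the distance from $u_1^0$ to $\mathbb R\setminus\Lambda_k$ are essentially bounded away from zero.

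Case (O1) allows arbitrary control constraints. Case (O2) corresponds to the constraint qualification of Oberle and Rosendahl (2008), imposed on an unsaturated component. Along the solution put
$$
B:=\partial_zb_k\quad\text{in case (O1)},\qquad
B:=\partial_zb_k-\frac{\partial_{u_1}b_k\,\partial_za_k}{\partial_{u_1}a_k}\quad\text{in case (O2)}.
$$

Consider a finite, possibly empty, family of disjoint compact intervals $I_j$ on which $y^0\ne0$. A control component is *free* on $I_j$ if all uniformly small changes of that component of $u^0$ are admissible there. A *multiplier* consists of $(\nu_0,\nu)$, an absolutely continuous $\eta:[0,T]\to\mathbb R^n$, and absolutely continuous extensions $\lambda=(\lambda_y,\lambda_v,\eta)$ on the $I_j$. With $\mathcal H:=\lambda^{\mathrm T}f_k$, it must satisfy
$$
\eta'=-B^{\mathrm T}\eta,\quad \eta(0)=-\partial_{z(0)}(\nu_0g+\nu^{\mathrm T}r),\quad \eta(T)=\partial_{z(T)}(\nu_0g+\nu^{\mathrm T}r),\tag{2a}
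$$
$$
\eta^{\mathrm T}b_s=0\quad\text{a.e. on }Z,\tag{2b}
$$
$$
\lambda'=-\mathcal H_x,\quad\mathcal H=0,\quad\mathcal H_{u_i}=0\ \ (u_i\text{ free})\quad\text{a.e. on }I_j.\tag{2c}
$$

**Normality Condition (N)** For some family $(I_j)$, every multiplier with $\nu_0=0$ is zero.

**Lemma 1** *Under (O) and (N) there is exactly one multiplier with $\nu_0=1$ for this family.*

*Proof.* In case (O1) put $\varphi(t,z):=u^0(t)$. In case (O2), for $z$ near $z^0(t)$, obtain $\varphi(t,z)$ by adjusting the first component of $u^0(t)$ so that $a_k(y^0,v^0,z,\varphi)=(v^0)'$. The implicit function theorem applies uniformly in $t$.

A variation $\xi=(\xi_0,\sigma,\hat u)$ consists of $\xi_0\in\mathbb R^n$, a bounded scalar function $\sigma$ vanishing outside $Z\cup\bigcup I_j$, and a bounded change $\hat u$ of the free components on the $I_j$. Start $z$ at $z^0(0)+\xi_0$. Outside the $I_j$, keep $(y,v)=(y^0,v^0)$ and solve $z'=(1+\sigma)b_k(x,\varphi(t,z))$. On $I_j$ solve $x'=(1+\sigma)f_k(x,u^0+\hat u)$, starting $(y,v)$ at its optimal value.

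Let $F(\xi)$ consist of the value of $r$ and the differences $(y,v)-(y^0,v^0)$ at the right ends of the $I_j$. If $\xi$ is small and $F(\xi)=0$, the new time $\int(1+\sigma)\,dt$ turns this process into an admissible trajectory.

Apply a covector $(\nu_0,\nu,(\pi_j))$ to $(dg,dF)$. Integrate the adjoint equations backwards from the value $\eta(T)$ in (2a), with $(\lambda_y,\lambda_v)=\pi_j$ at the right end of $I_j$. The result is
$$
\big(\eta(0)+\partial_{z(0)}(\nu_0g+\nu^{\mathrm T}r)\big)^{\mathrm T}\xi_0+\int_Z\sigma\,\eta^{\mathrm T}b_s\,dt+\sum_j\int_{I_j}(\sigma\mathcal H+\mathcal H_u\hat u)\,dt .
$$
It vanishes for all $\xi$ exactly when (2) holds. In case (O2) we use here that $\mathcal H_{u_1}=0$ reduces the $z$-part of $\lambda'=-\mathcal H_x$ to $\eta'=-B^{\mathrm T}\eta$. Thus (N) says that $dF(0)$ is onto, and the Lagrange multiplier rule gives the assertion. ∎

From now on $\eta$ belongs to this multiplier. Fix $t_0\in Z$, put $x_0:=x^0(t_0)$, and define
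$$
w_k(u):=a_k(x_0,u),\qquad \ell_k(u):=\eta(t_0)^{\mathrm T}b_k(x_0,u),
$$
$$
h_k(\mu):=\sup_{u\in\mathcal U_k}\big(\mu\,w_k(u)-\ell_k(u)\big),\qquad k=1,2.\tag{3}
$$
Thus $-h_k(\mu)$ is the minimized Hamiltonian at $x_0$ for $\lambda_v=-\mu$. The function $h_k$ is convex, and (O) gives $h_k(\mu)\ge c|\mu|-C$ with $c>0$.

**Hamiltonian Condition (H)** The functions $h_1,h_2$ are finite, and neither vanishes on a nontrivial interval.

Finiteness is automatic for compact control sets. The second requirement holds, for instance, if $h_k$ takes a negative value.

**Local conventions.** In case (O1) put $\mathcal U_k^\circ:=\mathcal U_k$. In case (O2) put $\mathcal U_k^\circ:=\operatorname{int}\Lambda_k\times\mathcal U_k'$. The supremum (3) is unchanged if taken over $\mathcal U_k^\circ$, and all auxiliary control values will be chosen there. Each argument below uses only finitely many such values, besides those of $u^0$.

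In case (O2) we introduce a new control $\bar u$ near $x_0$, differing from $u$ in the first component only, by $a_k(x,u)=a_k(x_0,\bar u)$. On the compact sets of controls just described, this is a smooth invertible feedback which is the identity at $x_0$. It preserves $w_k$ and $\ell_k$, and keeping $\bar u^0$ fixed amounts to using $\varphi$. Hence in both cases we may work near $x_0$ with a planar system
$$
y'=v,\qquad v'=a_k(y,v,u).\tag{4}
$$

An *arc* $\Gamma$ is a solution of (4) together with its control. Its *frozen cost* is
$$
J(\Gamma):=\int_\Gamma\ell_k(u)\,dt .
$$
We consider the optimal trajectory for $|t-t_0|\le\delta$, and other arcs of duration $O(\delta)$ within distance $O(\delta)$ of the origin. On all of them $v'=w_k(u)+O(\delta)$. The positive constants $c,C$ may depend on the auxiliary controls and numbers fixed in an argument, but not on $\delta$. The symbol $o(1)$ refers to $\delta\to0$.

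Let $\Gamma$ be the optimal arc over $[t_1,t_2]$, where $t_1=t_2$ is allowed. A *detour* is an arc $\widetilde\Gamma$ with the same initial and final points. Finitely many subarcs of $\Gamma$ may be *matched*, in the same order, with subarcs of $\widetilde\Gamma$ that have the same duration, index $k$ and control function. Let $E$ be the largest distance between corresponding points of matched subarcs, with $E=0$ if there are none. Let $D$ be the total duration of the unmatched parts of both arcs.

**Lemma 2** *Uniformly over such detours,*
$$
J(\Gamma)\le J(\widetilde\Gamma)+o(1)\,(D+E).\tag{5}
$$

*Proof.* Let $P$ and $\widetilde P$ be the flow maps of the $z$-equation along $\Gamma$ and $\widetilde\Gamma$, and put $\zeta:=(\widetilde P-P)(z^0(t_1))$. Run the two $z$-equations on a common time axis, letting each pause during the unmatched parts of the other arc. On matched parts, the derivative of their difference is bounded by $C(|\tilde z-z|+E)$. On unmatched parts it is $\pm b_k(x_0,u)+O(\delta)$. Gronwall's inequality gives
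$$
|\zeta|\le C(D+E),\qquad \eta(t_0)^{\mathrm T}\zeta=J(\widetilde\Gamma)-J(\Gamma)+O(\delta)(D+E).\tag{6}
$$

Choose a finite-dimensional space of variations on which $dF(0)$ is bijective. This property survives if $\sigma$ is set to zero in a sufficiently small fixed neighbourhood of $t_0$, which we take disjoint from the $I_j$.

Now let $z$ jump by a small vector $\omega$ at $t_2$. By the implicit function theorem, a variation depending Lipschitz continuously on $\omega$ restores $F=0$. By the calculation in Lemma 1, the cost then changes by $\eta(t_2)^{\mathrm T}\omega+o(|\omega|)$, uniformly in $t_2$. Let $z_1(\omega)$ be the resulting value of $z$ at $t_1$, before the jump.

The map $\widetilde P-P$ has size and Lipschitz constant $O(\delta)$ near $z^0(t_1)$. Hence the equation $\omega=(\widetilde P-P)(z_1(\omega))$ has a solution $\omega=\zeta+O(\delta)|\zeta|$. For this $\omega$, replacing $\Gamma$ and the jump by $\widetilde\Gamma$ gives an admissible trajectory close to $x^0$. Optimality yields $\eta(t_0)^{\mathrm T}\zeta\ge-o(1)|\zeta|$, and (6) gives (5). ∎

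The proofs of Theorems 1–4 use optimality only through (5). We may therefore use two symmetries. *Time reversal*, $(t,v)\mapsto(-t,-v)$, preserves $h_1$ and $h_2$. *Reflection*, $(y,v)\mapsto(-y,-v)$, exchanges $h_2(\mu)$ and $h_1(-\mu)$.

## 3. The balanced interval

In Sections 3–5 we assume (O), (N), and (H) at the point $t_0\in Z$. Choose controls $u_k^\pm$ with $\pm w_k(u_k^\pm)>0$, $k=1,2$.

**Lemma 3** *Every $(y,v)$ near the origin can be joined to the origin, in either direction of time, by an arc of duration at most $C(|v|+|y|^{1/2})$ which uses only the controls $u_k^\pm$.*

*Proof.* The two arcs entering the origin with the controls $u_2^+$ and $u_1^-$ form a graph $y=\chi(v)$, where $\chi(v)$ has the sign of $-v$. From a point with $y>\chi(v)$ apply the controls $u_k^-$. Then $-C\le v'\le-c$, so $y$ and $v$ both become negative within a time of the stated order. The graph has been met before this happens, and we follow it to the origin. The other cases follow by symmetry. ∎

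An *excursion* is an arc with $y=0$ at both ends and $y\ne0$ in between. Denote its duration by $\tau$, and its initial and final speeds $|v|$ by $p,q\ge0$. Then $p+q\le C\tau$. Put
$$
\Psi_k(\mu,\mu'):=\int_0^1h_k\big((1-t)\mu+t\mu'\big)\,dt .
$$
Let $\theta$ run affinely from $\mu$ to $\mu'$ during the excursion. Integrate the inequality $\ell_k\ge\theta w_k-h_k(\theta)$. Since $\int v\,dt=0$, the integral $\int\theta v'\,dt$ reduces to its boundary terms. We obtain
$$
J\ge-\mu p-\mu'q-\tau\Psi_2(\mu,\mu')-O(\delta)\tau\qquad\text{if }y>0,\tag{7a}
$$
$$
J\ge\mu p+\mu'q-\tau\Psi_1(\mu,\mu')-O(\delta)\tau\qquad\text{if }y<0.\tag{7b}
$$

The functions $\Psi_k$ are convex, coercive and symmetric in their two arguments. Therefore
$$
K_2:=\{\Psi_2\le0\}+\mathbb R_+^2,\qquad K_1:=\{\Psi_1\le0\}-\mathbb R_+^2,\qquad K:=K_1\cap K_2
$$
are closed, convex and symmetric, and $K$ is compact. If $(\mu,\mu')\in K_k$, the corresponding inequality (7) holds without the term containing $\Psi_k$. The next lemma is a converse.

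**Lemma 4** *If $(\mu,\mu')\notin K_2$, the equation $Y''=w_2(u)$ has a positive excursion with a piecewise constant control, with $p,q>0$, and with $J+\mu p+\mu'q<0$.*

*Proof.* The minimum of $\Psi_2$ on the quadrant $Q:=(\mu,\mu')-\mathbb R_+^2$ is positive. Take a dense sequence in $\mathcal U_2^\circ$ beginning with $u_2^\pm$, and let $(w^i,\ell^i)$ be the corresponding values of $(w_2,\ell_2)$. The functions $\max_{i\le N}(\theta w^i-\ell^i)$, $N\ge2$, are uniformly coercive and increase locally uniformly to $h_2(\theta)$. For some $N$ and $c>0$, their mean values are therefore at least $c$ on $Q$. Choose $\kappa>0$ with $\kappa\log N<c$, and put
$$
\tilde h(\theta):=\kappa\log\sum_{i\le N}\exp\frac{\theta w^i-\ell^i}{\kappa},\qquad
\pi_i(\theta):=\exp\frac{\theta w^i-\ell^i-\tilde h(\theta)}{\kappa}.
$$
The function $\tilde h$ is smooth and convex and majorizes the above maximum. The $\pi_i$ are probability weights, and
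$$
\sum\pi_iw^i=\tilde h'(\theta),\qquad \sum\pi_i\ell^i\le\theta\tilde h'(\theta)-\tilde h(\theta)+\kappa\log N.\tag{8}
$$

Let $(\mu_0,\mu_1)$ minimize on $Q$ the mean value function $\widetilde\Psi$ of $\tilde h$, and put $(p,q):=-\nabla\widetilde\Psi(\mu_0,\mu_1)$. Then $p,q\ge0$, $p\mu_0=p\mu$ and $q\mu_1=q\mu'$. With $\theta(t):=(1-t)\mu_0+t\mu_1$ we have
$$
p=-\int_0^1(1-t)\tilde h'(\theta)\,dt,\qquad q=-\int_0^1t\,\tilde h'(\theta)\,dt .
$$
Apply the relaxed control $\pi(\theta(t))$, starting from $Y(0)=0$, $Y'(0)=p$. The last two identities give $Y(1)=0$ and $Y'(1)=-q$. By (8) and integration by parts,
$$
J+\mu p+\mu'q\le-c+\kappa\log N<0 .
$$

Since $Y''=\tilde h'(\theta)$ is monotone, so is the second divided difference $Y[0,t,1]=-Y(t)/(t(1-t))$. Its limits at the ends are $-p$ and $-q$. Hence $Y\ge0$.

Now mix in the control $u_2^-$ with a small weight. This replaces $Y$ by a convex combination of $Y$ and $|w_2(u_2^-)|\,t(1-t)/2$. The new curve is positive on $]0,1[$, has simple zeros at both ends, and still satisfies the strict inequality. Finally, prolong the relaxed control slightly beyond $t=1$ and approximate it weakly by piecewise constant controls. The curves converge in $C^1$ and the costs converge, so these properties persist, with a final zero near $t=1$. ∎

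When $\{h_k\le0\}$ is nonempty we denote it by $[\alpha_k,\beta_k]$. By (H), $h_k<0$ on $]\alpha_k,\beta_k[$. Define the truncations
$$
\hat h_1(\mu):=h_1(\max\{\mu,\alpha_1\}),\qquad \hat h_2(\mu):=h_2(\min\{\mu,\beta_2\}).
$$
We call a compact interval *balanced* if the mean values of $\hat h_1$ and $\hat h_2$ over it are both nonpositive. For a single point, the mean value is the value at that point.

**Theorem 1** *The sets $\{h_k\le0\}$, $k=1,2$, are nonempty. There is a balanced interval $[m,M]$ which contains all others, and*
$$
m\le\alpha_2\le\beta_1\le M.\tag{9}
$$

*Proof.* Let $A_2$ be the infimum of the numbers $A$ with the following property: for some finite set of controls and some $C$, every point $(0,p)$ with small $p>0$ can be joined to the origin by an arc of duration at most $Cp$ with $J\le Ap$. Define $A_1$ in the same way for the points $(0,-p)$.

By Lemma 3, $A_k<\infty$. The same lemma leads from the origin to $(0,\pm p)$ in time $O(p)$ and at cost at most $C_0p$, with a fixed $C_0$. Inserting the resulting loop at $t_0$ and using (5) shows that $A_k\ge-C_0$.

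Suppose that $(-A_2,A_1)\notin K_2$. Lemma 4 gives an excursion with $J+A_1q<A_2p$. Prolong its control $u$ slightly, and apply $u(t/\kappa)$ to (4), starting at $(0,\kappa p)$. As $\kappa\to0$, the functions $y(\kappa t)/\kappa^2$ converge to $Y$ in $C^1$. We thus obtain excursions of (4) with duration $O(\kappa)$, whose costs and final speeds, divided by $\kappa$, tend to $J$ and $q$. Continuing them to the origin as in the definition of $A_1$ contradicts the definition of $A_2$. Hence $(-A_2,A_1)\in K_2$. By reflection $(A_1,-A_2)\in K_1$, and so
$$
(-A_2,A_1)\in K.\tag{10}
$$
In particular, both sets $\{h_k\le0\}$ are nonempty.

Next, consider the pairs $(\mu,\mu')$ between which $\hat h_2$ has nonpositive mean. Since $\hat h_2$ is positive to the left of $\alpha_2$ and nonpositive elsewhere, this set is invariant under increasing either coordinate. Since $\hat h_2\le h_2$, it contains $K_2$. Conversely, each of its points satisfies
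$$
\Psi_2(\min\{\mu,\beta_2\},\min\{\mu',\beta_2\})\le0,\tag{11}
$$
so it equals $K_2$. The same argument applies to $K_1$. Thus $K$ is the set of pairs of end points of balanced intervals, and $(\mu,\mu)\in K$ exactly when $\alpha_2\le\mu\le\beta_1$. Being nonempty, convex and symmetric, $K$ contains such a point.

Let $m$ and $M$ be the least and greatest coordinates of points of $K$. There are points $(m,\mu')$ and $(\mu,M)$ in $K$. Increasing $\mu'$ shows that $(m,M)\in K_2$, and decreasing $\mu$ shows that $(m,M)\in K_1$. This proves the theorem. ∎

The inequality $\alpha_2\le\beta_1$ plays the role of Kelley's condition, since it excludes a gain from small oscillations about the surface. From (10) we also record
$$
A_2\le-m,\qquad A_1\le M.\tag{12}
$$
Finally, we define the *junction index*
$$
\Delta(t_0):=\max\{M-\beta_2,\ \alpha_1-m\}.\tag{13}
$$

## 4. Junction conditions, finite case

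We shall use the following consequence of Gronwall's inequality. If two solutions of (4) with the same index and control initially differ by $(E,0)$, then during a time $O(\delta)$ they differ by
$$
\big((1+O(\delta))E,\ O(\delta)E\big).\tag{14}
$$

**Theorem 2** *If $M<\beta_2$, then no point of $Z$ sufficiently near $t_0$, including $t_0$ itself, is an end point of an interval on which $y^0>0$. If $m>\alpha_1$, the same holds for intervals on which $y^0<0$.*

*Proof.* By symmetry it suffices to treat right end points in the first assertion. Fix $\mu\in\,]M,\beta_2[$, so that $h_2(\mu)<0$. By (12), every $(0,-q)$ with small $q\ge0$ can be joined to the origin in time at most $Cq$ and at cost at most $\mu q$.

Suppose that $t_2\in Z$, $|t_2-t_0|<\delta$, and $y^0>0$ immediately before $t_2$. Choose $t_1\in\,]t_0-\delta,t_2[$ with $v^0(t_1)<0$ and $y^0>0$ on $[t_1,t_2[$. At $t_1$ apply $u_2^-$ for a short time, and then $u_2^+$ until $v$ returns to $v^0(t_1)$. This lowers $y$ by an arbitrarily small amount $E>0$ and takes time at most $E/|v^0(t_1)|$.

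Then apply the optimal control from $t_1$ onwards. By (14), the new arc reaches $y=0$ at a time corresponding to some $t_2-d$, with $d>0$ and $y^0(t_2-d)\ge E/2$. Its speed there is $q=-v^0(t_2-d)+O(E)$. Because $t_2\in Z$, we have $y^0(t_2-d)\le Cd^2$. Hence $E\le Cd^2$ and $q\le Cd$, and $E/d\to0$ as $E\to0$. Complete the detour by going to the origin at cost at most $\mu q$.

By $\ell_2\ge\mu w_2-h_2(\mu)$, the unmatched optimal arc over $[t_2-d,t_2]$ costs at least
$$
\mu q+|h_2(\mu)|\,d-O(\delta)d-O(E).
$$
Thus (5) gives $|h_2(\mu)|\,d\le o(1)\,d+C'E$, where only $C'$ depends on $t_1$. Choosing $\delta$ small and then letting $E\to0$ gives a contradiction. ∎

For the converse we need two lemmas. The first estimates the cost of making an excursion end at rest.

**Lemma 5** *Let $\varepsilon>0$, and let $\delta$ be small. For every positive excursion $\Gamma$ of the optimal trajectory with $q>0$, there is an arc $\widetilde\Gamma$ from $(0,p)$ to the origin such that*
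$$
J(\widetilde\Gamma)-J(\Gamma)\le(\beta_2+\varepsilon)q+(\beta_2-\alpha_2)\min\{q,q^2/p\}.\tag{15}
$$
*The minimum means $q$ if $p=0$. All of $\Gamma$ is matched with a subarc of $\widetilde\Gamma$, and $D+E\le Cq$.*

*Proof.* Put $\varepsilon':=\varepsilon/4$. The function $h_2$ vanishes at $\alpha_2$ and $\beta_2$ and is positive outside $[\alpha_2,\beta_2]$. Hence there are controls $u^\pm$ whose values $(w^\pm,\ell^\pm)$ satisfy
$$
w^+>0,\quad \ell^+<(\beta_2+\varepsilon')w^+,\qquad w^-<0,\quad \ell^-<(\alpha_2-\varepsilon')w^- .
$$
Define $\tilde p>p$ by
$$
(\tilde p^2-p^2)\Big(\frac1{w^+}+\frac1{|w^-|}\Big)=\frac{q^2}{w^+}.
$$
Then $\tilde p-p\le\min\{q,q^2/p\}$. Starting at $(0,p)$, apply $u^+$ until $v=\tilde p$, and then $u^-$ until $v=p$. This raises $y$ by $(1+O(\delta))q^2/(2w^+)$. It costs at most $(\beta_2-\alpha_2+2\varepsilon'+O(\delta))(\tilde p-p)$.

Next apply the control of $\Gamma$. By (14) the arc stays in $y>0$ and ends at
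$$
y=(1+O(\delta))\frac{q^2}{2w^+},\qquad v=-(1+O(\delta))q .
$$
Now apply $u^+$ until $y$ or $v$ vanishes. This takes time $O(q)$. The quantity $v^2-2w^+y$ starts at $O(\delta)q^2$ and has derivative $O(\delta)q$. At the stopping time, therefore, $|v|+|y|^{1/2}=o(1)q$, and this phase costs at most $(\beta_2+\varepsilon'+o(1))q$. Lemma 3 completes the arc with duration and cost $o(1)q$. Adding the costs gives (15). ∎

We call $t_0$ *nondegenerate* if $\alpha_1<\beta_1$, $\alpha_2<\beta_2$ and $\alpha_2<\beta_1$.

**Lemma 6** *Let $t_0$ be nondegenerate. Then $Z\cap[t_0-\delta,t_0+\delta]$ is an interval or a point for small $\delta$.*

*If crossings accumulate at $t_0$ from the left, those near $t_0$ on that side form a sequence $t_j\uparrow t_0$. Put $p_j:=|v^0(t_j)|$, and let $\Gamma_j$ be the optimal arc over $[t_j,t_0]$. Then, as $j\to\infty$,*
$$
t_0-t_j\le Cp_j,\qquad
J(\Gamma_j)=\begin{cases}(-m+o(1))\,p_j,&v^0(t_j)>0,\\ (M+o(1))\,p_j,&v^0(t_j)<0.\end{cases}\tag{16}
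$$
*The pairs $(p_{j+1}/p_j,\ (t_{j+1}-t_j)/p_j)$ with $v^0(t_j)>0$ are bounded. Each of their cluster points $(\bar q,\bar\tau)$ satisfies $\bar\tau>0$ and*
$$
(\mu-m)+(\mu'-M)\bar q+\bar\tau\,\Psi_2(\mu,\mu')\ge0\qquad\text{for all }\mu,\mu'.\tag{17}
$$

*Proof.* Choose $\mu_*\in\,]\alpha_2,\beta_1[$, and then $\mu_2\le\mu_*\le\mu_1$ with $h_k(\mu_k)<0$. Apply (7) with $\mu=\mu'=\mu_k$ and sum over excursions. Every arc which consists of excursions, up to a null set of times, satisfies
$$
J\ge\mu_*\,(v_{\rm final}-v_{\rm initial})+c\cdot(\text{duration}).\tag{18}
$$
Suppose that a component of the complement of $Z$ has both ends in $Z\cap[t_0-\delta,t_0+\delta]$. Then (18) contradicts (5) for the detour of duration zero. This proves the first assertion. If crossings accumulate from the left, it follows that $Z$ misses $[t_0-\delta,t_0[$, so the crossings there form a sequence.

Compare $\Gamma_j$ with the arc of Lemma 3. By (18) and (5),
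$$
c(t_0-t_j)\le Cp_j+o(1)(t_0-t_j),
$$
which gives the first part of (16). The upper bounds for $J(\Gamma_j)$ now follow from (5) and (12). For the lower bounds use $(m,M)\in K_2$ in (7a) and $(M,m)\in K_1$ in (7b). In the sum, the terms at all crossings after $t_j$ cancel.

We have $p_j+p_{j+1}\le C(t_{j+1}-t_j)\le C'p_j$, which gives boundedness and $\bar\tau>0$. By (16), a positive excursion over $[t_j,t_{j+1}]$ costs $-mp_j-Mp_{j+1}+o(1)p_j$. Inserting this in (7a) gives (17). ∎

**Theorem 3** *If $\Delta(t_0)>0$, then some neighbourhood of $t_0$ contains no crossing.*

*Proof.* We first show that $\alpha_2<\beta_1$. By reflection we may assume $M>\beta_2$. By (11), $\Psi_2(m,\beta_2)\le0$, so convexity gives $(m+\beta_2)/2\ge\alpha_2$. Since $K$ is convex and symmetric, $(m+M)/2\le\beta_1$. Hence $\alpha_2<\beta_1$.

Suppose that crossings accumulate at $t_0$. By time reversal we may assume that they do so from the left. There are three cases.

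(i) *The point $t_0$ is nondegenerate.* Again assume $M>\beta_2$. Taking $(\mu,\mu')=(m,\beta_2)$ in (17) gives $\bar q=0$. Thus $p_{j+1}/p_j\to0$ along the positive excursions. Apply Lemma 5 to the positive excursion over $[t_j,t_{j+1}]$, and use the resulting arc as a detour for $\Gamma_j$. The unmatched part of $\Gamma_j$ is $\Gamma_{j+1}$, so $D+E\le Cp_{j+1}$ by (16). Now (5), (15) and (16) give
$$
Mp_{j+1}\le(\beta_2+\varepsilon+o(1))\,p_{j+1}.
$$
This is impossible for $\varepsilon<M-\beta_2$.

(ii) *Exactly one of the intervals $[\alpha_k,\beta_k]$ is a point.* Here we use only $\alpha_2<\beta_1$, so by reflection we may assume $\alpha_2=\beta_2$. Choose $\mu$ with $\max\{\alpha_1,\beta_2\}<\mu<\beta_1$. Arbitrarily near $t_0$ there is a negative excursion with $p+q>0$. By (7b) it costs at least $\mu(p+q)+c\tau$.

At each end with nonzero speed it adjoins a positive excursion, also near $t_0$. Modify these neighbours by Lemma 5 and its time reversal, so that the preceding one ends at the origin and the following one starts there. Then delete the negative excursion. The last term of (15) vanishes, so (5) gives
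$$
\mu(p+q)+c\tau\le(\beta_2+\varepsilon)(p+q)+o(1)(p+q+\tau).
$$
This is impossible for $\varepsilon<\mu-\beta_2$.

(iii) *Both intervals are points.* Then $\beta_2<\alpha_1$. Take a crossing near $t_0$ with speed $p$. Modify both adjacent excursions by Lemma 5 and its symmetric versions, so that they meet at the origin. The cost changes by at most $(\beta_2-\alpha_1+2\varepsilon)p$, while $D+E\le Cp$. For small $\varepsilon$ this contradicts (5). ∎

## 5. Junction conditions, chattering case

**Theorem 4** *Let $\Delta(t_0)<0$. Then crossings accumulate at $t_0$ from each side on which $y^0$ does not vanish identically near $t_0$.*

*Suppose in addition that $\alpha_2<\beta_1$ and that $t_0$ is a junction point. Then $m<M$, and the equal-area relations*
$$
\int_m^Mh_1(\mu)\,d\mu=\int_m^Mh_2(\mu)\,d\mu=0\tag{19}
$$
*hold. On each side on which they accumulate, number the crossings $t_j$ towards $t_0$ and put $p_j:=|v^0(t_j)|$. Then*
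$$
\frac{p_{j+1}}{p_j}\to-\frac{h_2(M)}{h_2(m)}\ \text{ along positive excursions},\qquad
\frac{p_{j+1}}{p_j}\to-\frac{h_1(m)}{h_1(M)}\ \text{ along negative excursions},\tag{20}
$$
*and*
$$
\frac{t_{j+2}-t_0}{t_j-t_0}\to\rho:=\frac{h_1(m)\,h_2(M)}{h_1(M)\,h_2(m)}\in\,]0,1[.\tag{21}
$$

*Proof.* Suppose that a one-sided neighbourhood of $t_0$ has no crossing but contains times arbitrarily near $t_0$ with $y^0\ne0$. Moving from such a time towards $t_0$, the first zero of $y^0$ belongs to $Z$. This contradicts Theorem 2.

For the second part, note that
$$
\alpha_1<m\le\alpha_2<\beta_1\le M<\beta_2 .
$$
Thus $t_0$ is nondegenerate, and Lemma 6 applies, after time reversal if necessary. By (11), $\Psi_2(m,M)\le0$, and (17) gives the opposite inequality. This proves (19) for $h_2$.

Consequently the left-hand side of (17) attains its minimum at $(m,M)$. Off the diagonal, $\Psi_2(\mu,\mu')=(\mu'-\mu)^{-1}\int_\mu^{\mu'}h_2$ is continuously differentiable. Setting both partial derivatives in (17) equal to zero gives
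$$
\bar\tau=\frac{M-m}{h_2(m)},\qquad\bar q=-\frac{h_2(M)}{h_2(m)} .
$$
The cluster point is therefore unique, and $h_2(m)>0$. Reflection gives the corresponding statements for $h_1$. Both limits in (20) are positive, because $h_2(M)<0$ and $h_1(m)<0$.

By convexity and (19), $h_k(m)+h_k(M)\ge0$, so both limits are at most one. Equality requires $h_k$ to be affine on $[m,M]$ and to vanish at the midpoint. The only zeros of $h_2$ and $h_1$ in $[m,M]$ are $\alpha_2$ and $\beta_1$, respectively, and these are different. Hence $\rho<1$. Finally, $(t_{j+3}-t_{j+2})/(t_{j+1}-t_j)\to\rho$, and summation gives (21). ∎

The local results combine into a criterion for the finiteness assumption of Oberle and Rosendahl (2008).

**Corollary 1** *Assume (O) and (N). Suppose that every point of $Z$ satisfies (H) and is nondegenerate. Then $Z$ is a finite union of points and compact intervals. If $\Delta\ne0$ at the finitely many junction points, the solution has a finite switching structure if and only if $\Delta>0$ at all of them.*

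*Proof.* The first assertion follows from Lemma 6 and compactness. The second follows from Theorems 3 and 4, since crossings can accumulate only at junction points. ∎

The field $f_s$ enters the test only through the optimal trajectory and $\eta$. Its two most common choices nevertheless lead to opposite behaviour.

**Corollary 2** *Assume (O) and (N). Let $t_0$ be a junction point at an end of a singular state subarc, and assume (H) at $t_0$.*

*(a) If $f_s=f_2$ and $\mathcal U_s=\mathcal U_2$, then $m=\alpha_2=\beta_2$. If moreover $\alpha_2<\beta_1$, there are no crossings near $t_0$.*

*(b) Let $f_s=\vartheta f_1(x,u^{(1)})+(1-\vartheta)f_2(x,u^{(2)})$ be Filippov's sliding dynamics, with controls $\vartheta\in[0,1]$ and $u^{(k)}\in\mathcal U_k$. Suppose that $h_1,h_2$ are differentiable. Suppose also that $\vartheta$, $1-\vartheta$, $a_1(x^0,u^{(1)})$ and $-a_2(x^0,u^{(2)})$ have positive lower bounds on the subarc near $t_0$. Then $\Delta(t_0)<0$, so crossings accumulate at $t_0$.*

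*Proof.* On the subarc, $a_s=0$ and $\eta^{\mathrm T}b_s=0$ a.e. Hence $w_s=\ell_s=0$ at a cluster value of the optimal control at $t_0$.

In case (a) this gives $h_2\ge0$. Thus $\alpha_2=\beta_2$ and $K_2=[\alpha_2,\infty[^2$, so $m=\alpha_2$. If $\alpha_2<\beta_1$, then $M>\beta_2$ by (9), and Theorem 3 applies.

In case (b) the cluster value satisfies $0<\vartheta<1$, $w_1>0>w_2$, and
$$
\vartheta w_1+(1-\vartheta)w_2=0=\vartheta\ell_1+(1-\vartheta)\ell_2 .
$$
The inequalities $\ell_1\ge\beta_1w_1$ and $\ell_2\ge\alpha_2w_2$ give $\vartheta w_1(\beta_1-\alpha_2)\le0$. By (9), $\alpha_2=\beta_1$, and both inequalities are equalities. Hence $h_1'(\beta_1)=w_1>0$ and $h_2'(\alpha_2)=w_2<0$, so $\alpha_k<\beta_k$ for $k=1,2$.

Suppose that $M\ge\beta_2$. Then $\Psi_2(m,\beta_2)\le0$ and $(m,\beta_2)\in K$. The only diagonal point of $K$ is $(\alpha_2,\alpha_2)$, so $\alpha_2$ is the midpoint of $[m,\beta_2]$. Equality in Jensen's inequality forces $h_2$ to be affine on this interval. It has the two zeros $\alpha_2$ and $\beta_2$ there, which contradicts (H). Thus $M<\beta_2$, and by reflection $m>\alpha_1$. ∎

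## 6. A time-optimal relay oscillator

The following problem describes a unit mass in a V-shaped potential which is brought to rest by a bounded force. We put $\operatorname{sgn}0:=0$.

**Problem (T)** For $0\le\gamma<1$, steer
$$
y''=u-\gamma\operatorname{sgn}y,\qquad|u|\le1,
$$
from a given state $(y,v)\ne(0,0)$ to the origin in minimal time.

The construction of Lemma 3 works globally here, so the origin can be reached. A solution exists by the compactness theorem for upper semicontinuous convex differential inclusions, see Filippov (1988). Indeed, replacing $\operatorname{sgn}0$ by $[-1,1]$ adds no trajectories, because $y''=0$ a.e. on $\{y=0\}$.

Take $z$ to be the time. Then (O1) holds, (N) holds with the empty family, $\eta=1$, and $Z=\{T\}$. We find
$$
h_2(\mu)=h_1(-\mu)=|\mu|-\gamma\mu-1,\qquad
\alpha_2=-\beta_1=-\frac1{1+\gamma},\qquad\beta_2=-\alpha_1=\frac1{1-\gamma}.
$$
Thus (H) holds, $T$ is nondegenerate, and $m=-M$ by symmetry. For $\mu\ge0$,
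$$
\int_{-\mu}^{\mu}h_k=\mu^2-2\mu .
$$
If $\gamma<1/2$, this integral is negative at $\mu=\beta_2$, so $M>\beta_2$. If $\gamma>1/2$, then $M=2<\beta_2$. Theorems 3 and 4 give the following conclusions for every solution.

(i) For $0\le\gamma<1/2$ there are finitely many crossings.

(ii) For $1/2<\gamma<1$ there are infinitely many, and
$$
\frac{p_{j+1}}{p_j}\to\frac{2\gamma-1}{2\gamma+1}.
$$

For every $\gamma$, the arc $y=(1-\gamma)(T-t)^2/2$ with $u=1$ is optimal among all trajectories in $y\ge0$, because $v'\le1-\gamma$ along them. Hence no condition derived for its own switching structure can reject it. For $\gamma>1/2$, Theorem 2 shows that it is not even a strong local minimizer.

Conclusion (ii) is stable under perturbation. For a time-optimal problem $y''=a_k(y,y',u)$ with compact control sets and the origin as target, $\Delta$ depends only on the four numbers $\min_ua_k(0,0,u)$ and $\max_ua_k(0,0,u)$, $k=1,2$. The zeros $\alpha_k,\beta_k$ depend continuously on these numbers, and $K$ is locally bounded with closed graph. Thus $\Delta<0$ is an open condition. By contrast, chattering is never needed for time optimality in real analytic single-input control-affine systems in the plane, see Sussmann (1987).

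## 7. A modification with a singular state subarc

The second example has Hamiltonians that are strictly convex in the control.

**Problem (Q)** Let $e>0$ and $R\ge1+\sqrt{1+2e}$. For a fixed $T$, and given initial and final states different from the origin, minimize
$$
\int_0^T\Big(\tfrac12u^2+e\,\mathbf 1_{\{y\ne0\}}\Big)dt
\qquad\text{subject to}\qquad y''=u-\operatorname{sgn}y,\quad|u|\le R .
$$

For large $T$ a solution exists by the same compactness theorem, applied to the state together with an upper bound for the cost. Convexification on $y=0$ brings no gain, since resting there is free.

The optimal cost stays bounded as $T\to\infty$, so $Z$ has positive measure for large $T$. A loop from the origin to itself can be replaced by rest at lower cost. Hence $Z$ is a single singular state subarc.

Let $z$ consist of the time and the accumulated cost. Then $\eta$ is constant, and (2b) shows that its time component vanishes. Therefore (N) holds with the empty family, and $\eta=(0,1)$. For $|\mu|\le R$,
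$$
h_2(\mu)=h_1(-\mu)=\tfrac12\mu^2-\mu-e,\qquad\int_{-\mu}^{\mu}h_k=\tfrac13\mu^3-2e\mu .
$$
Conditions (O) and (H) hold, all points of $Z$ are nondegenerate, and $\beta_2=1+\sqrt{1+2e}$. The positive zero $\sqrt{6e}$ of the integral is smaller than $\beta_2$ exactly when $e<3/2$.

For $e>3/2$ every solution therefore has a finite switching structure. For $0<e<3/2$ every solution enters and leaves its singular state subarc through infinitely many crossings, with
$$
\frac{p_{j+1}}{p_j}\to\frac{3-\sqrt{6e}}{3+\sqrt{6e}} .
$$
In this range, no multipoint boundary value problem with finitely many subarcs describes an optimal solution.

## 8. Conclusions

Under conditions (O), (N) and (H), the behaviour at a junction of order two is governed by the index (13). It is computed from the state and the tangential adjoint at the junction, using only zeros and integrals of two convex functions. A positive index excludes accumulating crossings. A negative index forces them, and for $\alpha_2<\beta_1$ the equal-area relations determine their rate. A normal candidate computed with a finite switching structure can therefore be tested afterwards, and it must be rejected if the index is negative at one of its junction points.

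We have not treated the case $\Delta=0$, abnormal minimizers, or switching functions of order three and higher. Nor have we treated problems in which the $a_k$ depend on $z$ and (O2) fails, for instance because the control saturates.
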